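# Best-Reply Dynamics in Large Anonymous Games with a Nonlinear Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study anonymous games with $n$ players and any fixed number of actions, in which the players interact through one real statistic $F$ of the distribution of actions. Suppose that $F$ is convex, concave, or quadratic of any signature. Then, for arbitrary Lipschitz payoffs, the best-reply dynamic with rounded observations reaches a pure approximate equilibrium in $O(n\log n)$ expected steps, and it spends all but an exponentially small fraction of the time at such equilibria. If a level set of $F$ has an inflection, the dynamic can cycle for exponentially many steps. With at least three actions, every other polynomial statistic acquires an inflection when a suitable linear term is added.

## 1 Introduction

Babichenko [2] showed that a large population choosing between two actions finds an approximate equilibrium by a very simple procedure. A rounded proportion is announced, and one random player at a time best replies to it. The players' preferences may be unrelated to one another and need not be monotone. With three actions the procedure fails, as rock-paper-scissors shows.

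In a binary game two things are one-dimensional: the distribution of actions, and the quantity to which the players react. This paper separates them. Suppose that there are many actions, but that the players care about a single published number, such as a concentration index, the variance of prices, or the covariance between price and quality. *For which statistics does best replying converge, whatever the preferences are?*

For a mean the question is again one-dimensional, because the expected change of a mean depends only on its current value. A nonlinear statistic may be rising at one distribution and falling at another distribution with the same value, so the one-dimensional argument against cycles is lost.

We prove that fast convergence nevertheless holds for all smooth convex or concave statistics. For a different reason, it also holds for all quadratic statistics, including saddle-shaped ones such as a covariance. It fails whenever a level set has an inflection, which already happens for the third central moment with three actions. Among polynomials this gives a characterization: a statistic guarantees convergence, and continues to do so when any mean is added to it, if and only if it is convex, concave, or quadratic.

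## 2 Related Literature

The closest results are those of Babichenko. The $O(n\log n)$ arrival time and the limit frequency $1-e^{-cn}$ are proved in [2] for binary anonymous games. They are extended in [3] to small-influence games with a one-dimensional additive aggregate (see also the account in [4]), where the quasi-linear rate is shown to be tight. We use the dynamic of [2], and the coupon-collector step at the end of our proof comes from there.

Kearns and Mansour [9] introduced games in which payoffs depend on a scalar, possibly nonlinear, summary of play. They compute a pure approximate equilibrium for every summary of bounded influence, but their learning theorem requires a linear summary. For the best-reply dynamic, our results show both that linearity can be relaxed and that some restriction is needed.

Nonlinear aggregates, including combinations of mean and variance, appear in Jensen [8]; see also Kukushkin [10]. These papers construct potentials from monotone best replies. Dindoš and Mezzetti [5] treat sums of actions under quasi-concavity and local monotonicity assumptions. We restrict only the statistic and allow all Lipschitz preferences.

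Ely and Sandholm [6] showed that the best-reply dynamic of a heterogeneous population aggregates to an equation for the distribution of actions. Aghaeeyan and Ramazi [1] use a discontinuous limit equation of this kind for binary threshold populations. Our limit trajectories are solutions in the sense of Filippov [7] that satisfy one extra inequality. For quadratic statistics we move two points along a trajectory while keeping them at equal heights, an idea borrowed from the mountain-climbing problem [11].

## 3 Formal Treatment

There are $n$ players, each with the actions $\{1,\dots,m\}$. Let $\Delta\subset\mathbb R^m$ be the simplex, and let $p(a)\in\Delta$ be the distribution of actions in the profile $a$.

A *statistic* is a $C^2$ real function $F$ on a neighborhood of $\Delta$. Convexity and concavity refer to its restriction to $\Delta$. It is *quadratic* if it agrees on $\Delta$ with a polynomial of degree at most two.

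In a *$\lambda$-Lipschitz $F$-game* the payoff of player $i$ is $u^i(a^i,F(p(a)))$, where each $u^i(b,\cdot):\mathbb R\to\mathbb R$ is $\lambda$-Lipschitz. We write $PNE_\delta$ for the set of profiles at which no deviation gains more than $\delta$.

Fix $\varepsilon>0$. The multiples of $\varepsilon$ are called *thresholds*. The *announcement* at $a$ is the largest threshold not exceeding $F(p(a))$. The *best reply* of player $i$ to a number $y$ maximizes $u^i(\cdot,y)$, with ties broken in a fixed order. A player is *unsatisfied* if her action is not her best reply to the announcement.

At each step one player adopts her best reply to the announcement. Under $BR^*(\varepsilon)$ she is drawn uniformly from all players. Under $BR(\varepsilon)$ she is drawn uniformly from the unsatisfied players, and nothing changes if there are none. All our theorems hold for both dynamics.

**Theorem 1.** Let $F$ be convex, concave, or quadratic. For every $\varepsilon>0$ there are $C$ and $n_0$ such that, in every $\lambda$-Lipschitz $F$-game with $n\ge n_0$ players and from every initial profile, the expected number of steps until $PNE_{5\lambda\varepsilon}$ is reached is at most $Cn\log n$.

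**Theorem 2.** Let $F$ be convex, concave, or quadratic. For every $\varepsilon>0$ there are $c>0$ and $n_0$ such that, in every $\lambda$-Lipschitz $F$-game with $n\ge n_0$ players, every invariant distribution $\mu$ of the dynamic satisfies $\mu(PNE_{5\lambda\varepsilon})\ge1-e^{-cn}$.

**Definition 1.** $F$ *has an inflection* if some affine plane, with affine coordinates $(s,r)$, contains a $C^2$ arc $r=\psi(s)$ such that:

- the arc lies in the relative interior of $\Delta$;
- on the arc, $F$ is constant and $\partial F/\partial r\ne0$;
- $\psi$ is neither convex nor concave.

**Theorem 3.** If $F$ has an inflection, there are $\alpha,c,\varepsilon_0>0$ and $n_0$ with the following property. For all $\lambda>0$, $\varepsilon\le\varepsilon_0$ and $n\ge n_0$, there are a $\lambda$-Lipschitz $F$-game and an initial profile such that, with probability at least $1-e^{-cn}$, at each of the first $e^{cn}$ steps at least $\alpha n$ players can gain more than $\alpha\lambda$ by deviating.

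For example, let the actions have the values $-1,0,1$, and let $s$ and $r$ be the first two moments. The third central moment is $s-3sr+2s^3$. Its level set at $1/32$ is $r=\frac13+\frac23s^2-\frac1{96s}$, whose second derivative changes sign at the interior point $(\frac14,\frac13)$. So Theorem 3 applies to it.

**Theorem 4.** Let $m\ge3$ and let $F$ be a polynomial. The conclusion of Theorem 1 holds for $F+\ell$ for every linear function $\ell$ if and only if $F$ is convex, concave, or quadratic.

## 4 Informal Sketch of the Proof

The *target* $\phi_k\in\Delta$ is the distribution of the players' best replies to $k\varepsilon$. Under $BR^*(\varepsilon)$, if $X_s$ is the distribution at step $s$ and $k_s\varepsilon$ is the announcement, then

$$E[X_{s+1}\mid\text{past}]=\Big(1-\frac1n\Big)X_s+\frac1n\phi_{k_s}.\tag{1}$$

Thus the distribution moves almost straight toward the current target. We call $F(x)$ the *level* of $x$. The main task is to bound, uniformly in the targets, the number of trips of the level from one threshold to another. During a long stretch without such a trip every player gets to revise, and the profile becomes an approximate equilibrium.

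**Convex statistics.** A convex function that has started to increase along a line keeps increasing. We show that the change of target at a threshold cannot turn a rise into a fall either. So all downward trips precede all upward trips.

**Quadratic statistics.** Now the level can turn in both directions. Write $F(x)=B(x,x)$ with $B$ symmetric and bilinear. The chord between two points $q,q'$ of level $y$ lies entirely above, on, or below that level, according to the sign of $B(q,q')-y$. Points of equal level chase the same target, and this restricts how the sign can change as they move. Infinitely many turns would force infinitely many points of $\Delta$ to be a fixed distance apart.

**Inflections.** An S-shaped level arc has two points with parallel tangents. We choose targets that make the distribution rise quickly at one of them, creep along the arc, fall quickly at the other, and creep back.

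## 5 Formal Proof of the Main Theorems

Throughout, $S(x,z)=\nabla F(x)\cdot(z-x)$ is the slope of $F$ at $x$ toward $z$.

### 5.1 From the dynamic to $\delta$-paths

**Definition 2.** Given targets $\phi_k\in\Delta$, a *$\delta$-path* consists of a path $x(t)\in\Delta$ and an integer-valued step function $k(t)$, on a compact time interval starting at $0$, such that:

(i) $\dot x=\phi_{k(t)}-x$;

(ii) $k(t)\varepsilon-\delta\le F(x(t))\le(k(t)+1)\varepsilon+\delta$;

(iii) for every integer $j$ and all $t\le t'\le t+1$,

$$\int_t^{t'}\mathbf 1\{k\ge j\}\,dF(x)\le\big(F(x(t'))-j\varepsilon\big)^+-\big(F(x(t))-j\varepsilon\big)^++\delta .$$

Since $(-r)^+=r^+-r$, a $\delta$-path for $F$ is also one for $-F$, with $k$ replaced by $-k-1$. Every statement below therefore has a *mirror image*, with up and down exchanged.

Given a run of $BR^*(\varepsilon)$, put $h=-\ln(1-1/n)$ and $k(t)=k_s$ on $[sh,(s+1)h)$. Let $x$ solve (i) with $x(0)=X_0$.

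**Lemma 1.** For every $\delta>0$ there is $c=c(F,\varepsilon,\delta)>0$ such that, for large $n$, with probability at least $1-e^{-cn}$ the first $e^{cn}$ steps give a $\delta$-path.

*Proof.* By (1), $X_s-x(sh)=\sum_{r=1}^s(1-1/n)^{s-r}M_r$, where the $M_r$ are martingale differences with coordinates bounded by $2/n$. Azuma's inequality gives, for all $s$ and $\delta'>0$,

$$\mathbb P\big(\|X_s-x(sh)\|_\infty>\delta'\big)\le2m\,e^{-\delta'^2n/8}.\tag{2}$$

For small $\delta'$ and $c$, a union bound gives (ii).

Put $Y_s=F(X_s)$. By convexity of the positive part,

$$\mathbf 1\{k_s\ge j\}(Y_{s+1}-Y_s)\le(Y_{s+1}-j\varepsilon)^+-(Y_s-j\varepsilon)^+ .$$

Also $Y_{s+1}-Y_s=\frac1nS(X_s,\phi_{k_s})+\nabla F(X_s)\cdot M_{s+1}+O(n^{-2})$. Sum the inequality over a window of at most $n+1$ steps. The martingale part exceeds $\delta'$ in absolute value with probability $e^{-\Omega(n)}$. Replacing $X$ by $x$, and the sum by an integral, costs $O(\delta'+1/n)$. A union bound over the windows and the finitely many relevant $j$ gives (iii). $\square$

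### 5.2 Passages and their limits

Consider a $\delta$-path with $\delta<\varepsilon/2$. Let $t_1$ be the first time its level is within $\delta$ of a threshold $j_1\varepsilon$. Let $t_{i+1}$ be the first time after $t_i$ that it is within $\delta$ of a threshold $j_{i+1}\varepsilon\ne j_i\varepsilon$. The interval $[t_i,t_{i+1})$ is the $i$-th *passage*. By (ii), $k\in\{j_i-1,j_i\}$ during this passage, and $k$ is constant before $t_1$.

**Proposition 1.** If $F$ is convex, concave, or quadratic, there are $\delta>0$ and $N$, depending only on $F$ and $\varepsilon$, such that no $\delta$-path has more than $N$ times $t_i$.

We prove this in Sections 5.2–5.5. Suppose it is false, and take $\delta_\nu$-paths $x_\nu$ with $\delta_\nu\to0$ and more than $\nu$ passages. By a diagonal argument we may assume that the targets converge and that, for each $i$:

- $j_i$ is eventually constant;
- the start and end points of the $i$-th passage converge, and its duration converges in $(0,\infty]$;
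- with time measured from $t_i$, the paths converge locally uniformly, and the indicators $\pi_\nu=\mathbf 1\{k=j_i\}$ converge weak\*.

Fix $i$. Write $y=j_i\varepsilon$, and let $v$ and $w$ be the limits of $\phi_{j_i-1}$ and $\phi_{j_i}$. The limit path starts at level $y$ and satisfies

$$\dot x=(1-\pi)v+\pi w-x,\qquad \pi\in[0,1],\quad \pi=0\text{ if }F(x)<y,\quad\pi=1\text{ if }F(x)>y.\tag{3}$$

On a time interval where $F(x)\equiv y$ we have $(1-\pi)S(x,v)+\pi S(x,w)=0$, and (iii) gives $\int\pi S(x,w)\,dt\le0$ over every subinterval. Hence, almost everywhere on such an interval,

$$(1-\pi)S(x,v)\ge0\ge\pi S(x,w).\tag{4}$$

A path satisfying (3) and (4) is an *orbit*. If the limit duration is finite, the orbit ends at the limit end point $x'$, whose level is $y\pm\varepsilon$. The next lemma treats the other case. Put $g(\xi)=F((1-\xi)v+\xi w)$ for $\xi\in[0,1]$.

**Lemma 2.** Suppose that the limit duration is infinite. Then $x'\in[v,w]$. If $g-y$ has finitely many zeros, the orbit converges to a point $x^*\in[v,w]$, and one of the following holds:

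(a) $x^*=x'$;

(b) $F(x^*)=y$, and the straight motion from $x^*$ to $x'$ is an orbit. It heads to $w$ if $F(x')>y$ and to $v$ if $F(x')<y$, and its levels lie between $y$ and $F(x')$.

*Proof.* Let $\dot\xi_\nu=\pi_\nu-\xi_\nu$ with $\xi_\nu(0)=0$, and let $\xi$ be the locally uniform limit. By (i), throughout the passage,

$$\|x_\nu(t)-(1-\xi_\nu(t))v-\xi_\nu(t)w\|\le O(e^{-t})+o(1).$$

Along a subsequence the final values of $\xi_\nu$ converge to some $\xi'$, which represents $x'$.

Let $\xi_0\in(0,1)$. If $g(\xi_0)>y$, then for large $t$ and $\nu$ we have $\pi_\nu=1$ whenever $\xi_\nu$ is near $\xi_0$. So $\xi_0$ cannot be crossed downward at late times. Likewise, if $g(\xi_0)<y$, it cannot be crossed upward at late times. The same holds for $\xi$. Since $g-y$ has finitely many zeros, $\xi(t)$ converges to some $\xi^*$.

Assume $g(\xi')=y+\varepsilon$; the other case is the mirror image. At late times $\xi_\nu$ travels from near $\xi^*$ to near $\xi'$. Therefore $\xi^*\le\xi'$, and $y\le g\le y+\varepsilon$ between them. If $\xi^*=\xi'$, we have (a). Otherwise $\xi^*<1$. Then $g(\xi^*)>y$ is impossible, since it would give $\dot\xi=1-\xi$ eventually. This proves (b). $\square$

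### 5.3 Convex and concave statistics

By the mirror symmetry it suffices to treat convex $F$. The sequence $j_i$ is an infinite bounded walk with steps $\pm1$, so $j_{i-1}=j_{i+1}=j_i-1$ for some $i$. Consider the orbit of this passage.

Just before $t_i$, the level of $x_\nu$ climbs to $y-\delta_\nu$ under the lower target. Hence $S(x(0),v)\ge0$. Put $A=F(x)+S(x,v)$, so that $A(0)\ge y$. If $H$ is the Hessian of $F$ at $x$, then

$$\dot A=H(\dot x,v-x).$$

Once the level exceeds $y$, the orbit is straight and, by convexity, its level increases forever. Let $t^*\le\infty$ be the time at which this begins.

We claim that $A\ge y$ before $t^*$. Otherwise take a maximal interval before $t^*$ on which $A<y$; at its left end $A=y$. While $F<y$ we have $\dot F=A-F$ and $\dot A\ge0$. The first relation shows that the level cannot climb back to $y$ inside the interval. So the interval consists of a part at level $y$ followed by a part below $y$, either of which may be empty.

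On the first part $S(x,v)<0$, so $\pi=1$ by (4). The orbit then runs along a segment on which $F$ is constant, so $H(\dot x,\dot x)=0$. As $H$ is semidefinite, $\dot A=0$. Thus $A$ is nondecreasing on the whole interval, a contradiction.

The claim gives $\dot F>0$ wherever $F<y$. Hence $F\equiv y$ and $S(x,v)\ge0$ before $t^*$, and the orbit never goes below $y$.

But $F(x')=y-\varepsilon$, so the duration must be infinite. The convex function $g-y$ takes a negative value and therefore has at most two zeros. Lemma 2 applies, and case (b) must hold. Then $t^*=\infty$ and $S(x^*,v)\ge0$, so $F\ge y$ on $[x^*,v]$. This segment contains $x'$, a contradiction. Proposition 1 follows for convex and concave statistics.

### 5.4 Quadratic statistics: two visits to one level

Write $F(x)=B(x,x)$ on $\Delta$, with $B$ symmetric and bilinear on $\mathbb R^m$. When a level $y$ is understood, put

$$\langle x,x'\rangle=B(x,x')-y\Big(\sum_bx_b\Big)\Big(\sum_bx'_b\Big).$$

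If $x,z\in\Delta$ and $F(x)=y$, then $\langle x,x\rangle=0$ and $S(x,z)=2\langle x,z\rangle$.

Lemma 2 applies to every infinite passage, since $g-y$ is then a nonzero polynomial. Concatenating all the limit passages, with their limit points included, gives a continuous curve $\Gamma$. Its level travels between distinct thresholds infinitely often.

**Lemma 3.** Each passage of $\Gamma$ makes finitely many excursions from its threshold $y$.

*Proof.* At a positive time, an orbit cannot be at a point of level $y$ with $S(x,v)<0<S(x,w)$. Indeed, near such a point $|F-y|$ increases whenever it is nonzero. The orbit must therefore have been at level $y$ just before, which contradicts (4).

Suppose there are at least two excursions above $y$. The first is a straight motion toward $w$ that returns to level $y$ before reaching $w$. Hence $\langle w,w\rangle<0$, and every upper excursion starts at a point with $\langle x,w\rangle>0$. If it starts at a positive time, then also $\langle x,v\rangle\ge0$.

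Given two such starting times $0<t<t'$, put $Z=e^tx(t)$ and $Z'=e^{t'}x(t')$. By (3), $Z'-Z=\alpha v+\beta w$ with $\alpha\ge0$ and $\beta>0$. So

$$0=\langle Z',Z'\rangle-\langle Z,Z\rangle=\langle Z+Z',\alpha v+\beta w\rangle>0,$$

which is absurd. Lower excursions are the mirror image. $\square$

Thus $\Gamma$ is a locally finite concatenation of pieces at a threshold level and of straight pieces. Along a straight piece the level is strictly monotone, and $\Gamma$ heads to the target that belongs to those levels.

A *stay* is a maximal part of $\Gamma$ with constant level $y$; we ignore the initial one. It is *trivial* if it consists of one point. According to the sides from which it is entered and left, it is an *ascent*, a *descent*, a *peak*, or a *valley*.

Let $v$ and $w$ be the targets just below and just above $y$. If $y$ is not a threshold, then $v=w$ and the stay is trivial. By (3), the entry $q$ and the exit $\tilde q$ of a stay satisfy

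$$\tilde q=\omega q+(1-\omega)z,\qquad z\in[v,w].\tag{5}$$

For a trivial stay we take $\omega=1$. Otherwise $\omega=e^{-T}$, where $T\in(0,\infty]$ is the duration. The stay is *long* if $\omega=0$.

A point $x$ of level $y$ is *rising* if $\langle x,\cdot\rangle\ge0$ on $[v,w]$, and *falling* if $\langle x,\cdot\rangle\le0$ there. Entry from below implies $\langle q,v\rangle\ge0$, and exit upward implies $\langle\tilde q,w\rangle\ge0$.

**Lemma 4.**

(a) Throughout an ascent or a nontrivial valley, $\langle x,v\rangle\ge0$. In particular, its exit is rising.

(b) If a long stay is left upward, its exit is a local minimum of $F$ on $[v,w]$, and every stay at that level which is left downward is trivial.

(c) A nontrivial peak satisfies $\langle q,z\rangle\ge0$, $\langle z,z\rangle\le0$ and $\langle v,z\rangle\le0$. Consequently, every peak satisfies $\langle q,\tilde q\rangle\ge0$.

*Proof.* We first show:

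$(*)$ *If $\langle x,v\rangle<0$ somewhere in a nontrivial stay, then $F\equiv y$ on $[\tilde q,w]$ and $\langle v,w\rangle<0$.*

Take a maximal interval of the stay on which $\langle x,v\rangle<0$, and let $x_0$ be the point at its left end. By (4), $\Gamma$ heads straight to $w$ on this interval.

Suppose $\langle x_0,v\rangle<0$. Then $x_0$ is the entry, and it was reached from above along a line toward $w$ on which $F$ is not constant. The stay cannot continue along that line, so it is trivial, contrary to assumption.

Hence $\langle x_0,v\rangle=0$. The affine function $\langle\cdot,v\rangle$ is then negative on all of $(x_0,w]$, so the interval lasts until the exit. The quadratic $F$ is constant on a part of $[x_0,w]$, and so on all of it. This proves $(*)$.

(a) A stay as in $(*)$ cannot be left upward. For a trivial ascent the claim is the entry inequality.

(b) The exit lies in $[v,w]$, is rising, and is followed toward $w$ by levels above $y$. So either it equals $v$, or it is an interior double zero of $g-y$ and $g>y$ elsewhere. In both cases it is a local minimum and $F(v)\ge y$.

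Now let a nontrivial stay be left downward at $\tilde q'$. Then $\langle\tilde q',v\rangle<0$, since otherwise $F\ge y$ on $[\tilde q',v]$. By $(*)$ we get $F(w)=y$, which excludes the double zero. We also get $\langle v,w\rangle<0$, which excludes a rising exit at $v$.

(c) The exit is falling, by the mirror image of (a). Suppose $\omega>0$. From $\langle\tilde q,\tilde q\rangle=0$ and $\langle\tilde q,z\rangle\le0$ we get

$$2\omega\langle q,z\rangle+(1-\omega)\langle z,z\rangle=0,\qquad\omega\langle q,z\rangle+(1-\omega)\langle z,z\rangle\le0 .$$

These give the first two inequalities. The third follows from $\langle\tilde q,v\rangle\le0\le\langle q,v\rangle$.

If $\omega=0$, then $z=\tilde q$ is falling, which gives the last two inequalities. Write the points of the stay as $e^{-t}q+(1-e^{-t})z_t$, where $z_t\in[v,w]$ tends to $z$. By the mirror image of (b), $\langle z_t,z_t\rangle\le0$ for large $t$. The displayed equality, applied at time $t$, gives $\langle q,z_t\rangle\ge0$. Let $t\to\infty$. $\square$

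We rank peaks by level. At equal levels, trivial peaks rank below nontrivial ones, and nontrivial peaks are ranked by inclusion of the sets $\{\zeta\in[v,w]:\langle q,\zeta\rangle\ge0\}$, a larger set being higher. These sets are segments starting at $v$, so "at least as high" is a total preorder. Its mirror image for valleys is "at least as deep."

**Lemma 5.** Consider two stays at the same level, with entries $q,q'$ and exits $\tilde q,\tilde q'$.

(a) If the first is an ascent and the second a descent, then $\langle\tilde q,q'\rangle>0$ implies $\langle q,\tilde q'\rangle\ge0$.

(b) If both are ascents, then $\langle q,q'\rangle\ge0$ implies $\langle\tilde q,\tilde q'\rangle\ge0$.

(c) If the second is a valley, and the first is an ascent or a valley at least as deep, then $\langle\tilde q,q'\rangle\ge0$ implies $\langle\tilde q,\tilde q'\rangle\ge0$.

(d) If the second is a peak, and the first is an ascent or a peak at least as high, then $\langle q,q'\rangle\ge0$ implies $\langle q,\tilde q'\rangle\ge0$.

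*Proof.* (a) Here $\tilde q$ is rising and $\tilde q'$ is falling. If the ascent is long, then $\tilde q\in[v,w]$ and $q'=\tilde q'$ by Lemma 4(b), so the hypothesis fails. Otherwise $\omega>0$. Applying (5) to the descent gives $\langle\tilde q,\tilde q'\rangle\ge0$, and then

$$\omega\langle q,\tilde q'\rangle=\langle\tilde q,\tilde q'\rangle-(1-\omega)\langle z,\tilde q'\rangle\ge0 .$$

(b) Before an ascent first reaches a rising point, $\langle x,v\rangle\ge0>\langle x,w\rangle$. Since the level is constant, $\pi=\langle x,v\rangle/\langle x,v-w\rangle$, and (3) becomes

$$\frac{d}{dt}(e^tx)=\frac{J(e^tx)}{\langle x,v-w\rangle},\qquad Jx:=\langle x,v\rangle w-\langle x,w\rangle v .$$

So these parts of the two ascents consist of positive multiples of $e^{\tau J}q$ for $0\le\tau<\tau_1$ and of $e^{\tau J}q'$ for $0\le\tau<\tau_1'$. By symmetry assume $\tau_1\le\tau_1'\le\infty$.

The operator $J$ is skew for $\langle\cdot,\cdot\rangle$, so $e^{\tau J}$ preserves this form. Letting $\tau\uparrow\tau_1$, we obtain a rising point $x_1$ of the first ascent and a point $x_1'$ of the second with $\langle x_1,x_1'\rangle\ge0$. (If $\tau_1=0$, take $q$ and $q'$.) Since $x_1$ is rising and $\tilde q'\in\operatorname{conv}\{x_1',v,w\}$, we get $\langle x_1,\tilde q'\rangle\ge0$. Since $\tilde q'$ is rising and $\tilde q\in\operatorname{conv}\{x_1,v,w\}$, the claim follows.

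(c) If the second stay is trivial there is nothing to prove. Otherwise the first is an ascent or a nontrivial valley, so $\tilde q$ is rising and (5) applies.

(d) We may assume that the second stay is nontrivial, with $z'$ as in (5). It suffices to show that $\langle q,z'\rangle\ge0$. If the first stay is a peak, this follows from Lemma 4(c) and the ranking.

Let the first stay be an ascent, and suppose $\langle q,z'\rangle<0$. As long as $\langle x,z'\rangle<0$ during the ascent, the affine function $\langle x,\cdot\rangle$ is nonnegative at $v$ and negative at $z'$. Its zero $(1-\pi)v+\pi w$ therefore lies in $[v,z']$. By Lemma 4(c), $\langle\cdot,z'\rangle\le0$ on this segment. So $e^t\langle x,z'\rangle$ is nonincreasing and remains negative. The ascent is not long, by Lemma 4(b). Hence $\langle\tilde q,z'\rangle<0$, although $\tilde q$ is rising. $\square$

Between thresholds we use the following comparison.

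**Lemma 6.** Let two straight pieces head to the same target $z$ and cover the levels $[y,y']$, where $y<y'$. Let $q_\sigma$ and $q'_\sigma$ be their points of level $\sigma$.

(a) If the first goes up and the second goes down, then $B(q_{y'},q'_{y'})\ge y'$ implies $B(q_y,q'_y)\ge y'$.

(b) If both go up, then $B(q_y,q'_y)\ge y$ implies $B(q_{y'},q'_{y'})\ge y'$.

*Proof.* (a) Monotonicity gives $B(q_{y'},z)\ge y'$ and $B(z,q'_y)\le y$. Since $q'_y\in[q'_{y'},z]$, we get $B(q_{y'},q'_y)\ge y'$. Since $q_{y'}\in[q_y,z]$, this forces $B(q_y,q'_y)\ge y'$.

(b) For $y<\sigma<y'$, both $\alpha=B(q_\sigma,z)-\sigma$ and $\beta=B(q'_\sigma,z)-\sigma$ are positive. We have $dq_\sigma/d\sigma=(z-q_\sigma)/(2\alpha)$, and similarly for $q'_\sigma$. So $f=B(q_\sigma,q'_\sigma)-\sigma$ satisfies

$$f'=\frac{\beta-f}{2\alpha}+\frac{\alpha-f}{2\beta}-1=\frac{(\alpha-\beta)^2-(\alpha+\beta)f}{2\alpha\beta}.$$

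This is positive whenever $f<0$, so $f$ cannot become negative. $\square$

### 5.5 Quadratic statistics: infinitely many turns are impossible

The curve $\Gamma$ has an infinite alternating sequence of valleys and peaks $V_0,P_1,V_1,P_2,\dots$. Let $U_i$ be the upward leg from $V_{i-1}$ to $P_i$, and $D_i$ the downward leg from $P_i$ to $V_i$.

Let the level ranges of $U_i$ and $D_j$ intersect in $[y_-,y_+]$, with $y_-<y_+$. For $y\in(y_-,y_+]$, call $(U_i,D_j)$ *positive at $y$* if $B(q,\tilde q')\ge y$, where $U_i$ arrives at level $y$ at $q$ and $D_j$ leaves that level at $\tilde q'$.

Suppose the pair is positive at $y$. Descend by Lemma 6(a), and pass each threshold by Lemma 5(a). The strict hypothesis of the latter is supplied by the former. This shows:

$(**)$ *The pair is positive throughout $(y_-,y]$. Moreover, $B(\tilde q,q')>y_-$, where $U_i$ leaves level $y_-$ at $\tilde q$ and $D_j$ arrives there at $q'$.*

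**Lemma 7.**

(a) $(U_i,D_i)$ is positive everywhere, and $(U_{i+1},D_i)$ is positive nowhere.

(b) Let $(U_i,D_j)$ be positive somewhere, and let $V_{i-1}$ be at least as deep as $V_j$. If $P_i$ is at least as high as $P_{j+1}$, then $(U_i,D_{j+1})$ is positive everywhere. If $P_{j+1}$ is at least as high as $P_i$, then $(U_{j+1},D_i)$ is positive everywhere.

*Proof.* (a) The first claim follows from Lemma 4(c) at $P_i$ and $(**)$. If the second failed, $(**)$ would contradict the mirror image of Lemma 4(c) at $V_i$.

(b) Descend to the level of $V_j$ by $(**)$, and pass from $D_j$ to $U_{j+1}$ by Lemma 5(c). Climb $U_i$ and $U_{j+1}$ together, using Lemmas 6(b) and 5(b), until the level of the lower of their peaks. There, pass to the downward leg by Lemma 5(d). The new pair is positive at the top of its common range, and hence everywhere by $(**)$. $\square$

*Proof of Proposition 1 for quadratic statistics.* Take $j=i$ in Lemma 7. If $V_{i-1}$ is at least as deep as $V_i$, then $P_{i+1}$ is strictly lower than $P_i$. Combining this with its mirror image leaves two cases:

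- *Contraction:* from some point on, the peaks get lower and the valleys get shallower.
- *Expansion:* the peaks always get higher and the valleys always get deeper.

In both cases the ranges of all late legs contain a common nondegenerate interval. Under contraction this holds because the ranges are nested and every tail of $\Gamma$ visits two thresholds.

Choose $[y,y+\gamma]$, with $\gamma>0$, in the interior of this interval and free of thresholds. Let $q_i$ and $q_i'$ be the points of $U_i$ and $D_i$ at level $y$. By Lemma 6(a), if $(U_i,D_j)$ is positive everywhere, then $B(q_i,q_j')\ge y+\gamma$.

Under contraction, induction with Lemma 7 shows that $(U_i,D_j)$ is positive everywhere for all large $i$ and all $j\ge i$. Also $B(q_{j+1},q_j')<y$ by Lemma 7(a). Hence

$$B(q_i-q_{j+1},\,q_j')>\gamma\qquad(j\ge i).$$

Under expansion, let $i<j$. If $(U_j,D_i)$ were positive somewhere, Lemma 7(b) would pass this on to $D_{i+1},\dots,D_{j-1}$, contradicting Lemma 7(a). So $B(q_j,q_i')<y$, and

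$$B(q_i-q_j,\,q_i')>\gamma\qquad(j>i).$$

In either case infinitely many points $q_i$ are a fixed distance apart. This contradicts the compactness of $\Delta$. $\square$

### 5.6 A robust cycle at an inflection

**Proposition 2.** Let $F$ have an inflection at level $0$. There are $\eta,\delta,T>0$, a point $x_0\in\Delta$, and a map $\varphi:\mathbb R\to\Delta$ with the following property. If

$$x(0)=x_0,\qquad\dot x=\varphi(\hat y(t))-x,\qquad|\hat y(t)-F(x(t))|\le\delta,$$

then $F(x)$ takes both values $\pm\eta/2$ in every time interval of length $T$.

*Proof.* We work in the plane of Definition 1 and assume $\partial F/\partial r>0$. Since $\psi'$ is not monotone, by Sard's theorem it takes some regular value twice. Choose two consecutive points where it does so. After an affine change of coordinates,

$$\psi'(0)=\psi'(1)=0,\qquad\psi'<0\text{ on }(0,1),\qquad\psi''(0)<0<\psi''(1).$$

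For small $|y|$, let $\chi(s,y)$ be the point near the arc with first coordinate $s$ and level $y$. Put $x^-=\chi(0,0)$ and $x^+=\chi(1,0)$. The arc lies between its tangents at these two points, so

$$S(x^+,\chi(s,0))>0\quad(0\le s<1),\qquad S(x^-,\chi(s,0))<0\quad(0<s\le1).\tag{6}$$

Fix a small $\theta>0$. Then $F>0$ inside the chord from $x^+$ to $\chi(1-\theta,0)$, and $F<0$ inside the chord from $x^-$ to $\chi(\theta,0)$. Along each chord, $F$ has simple zeros at both ends.

Choose $\rho$, then $\eta$, then $\gamma$ sufficiently small, and set

$$\varphi(y)=\begin{cases}\chi\big((1-\theta)y/\eta,\;y-\gamma\big),&0\le y\le\eta,\\[2pt]\chi\big(1-(1-\theta)|y|/\eta,\;y+\gamma\big),&-\eta\le y<0.\end{cases}$$

Extend $\varphi$ by constants beyond $\pm\eta$. Let $W^\pm$ be the set of points of the plane that have level $\pm\eta/2$ and lie within $\rho$ of $x^\pm$. We follow the solution of $\dot x=\varphi(F(x))-x$ from any point of $W^+$.

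*Rise.* By (6), $\dot F$ is bounded below near $x^+$ by a positive constant independent of $\eta$ and $\gamma$. The solution reaches level $\eta$ in time $O(\eta)$, within $2\rho$ of $x^+$.

*Turn.* It now heads straight to $\varphi(\eta)$. Along this segment, $F-\eta$ is $C^1$-close to $F$ along the first chord. It equals $0$ at the start and $-\gamma$ at the end. So the solution returns to level $\eta$ transversally, at distance $O(\gamma)$ from $\varphi(\eta)$.

*Creep.* While the level is in $(0,\eta)$, put $d=x-\varphi(F(x))$. Taylor's formula and the chain rule give

$$\dot F=-\gamma+O(\|d\|^2),\qquad\dot d=-d-\varphi'(F)\dot F .$$

Take $K\ge3\sup\|\varphi'\|$, independent of $\gamma$, such that initially $\|d\|\le K\gamma$. For small $\gamma$, the bound $\|d\|\le K\gamma$ implies $-2\gamma\le\dot F\le-\gamma/2$. It follows that $\|d\|$ decreases whenever it equals $K\gamma$, so the bound persists. The solution descends to level $0$ and arrives there within $O(K\gamma)$ of $x^-$.

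*Fall.* At that point both $\varphi(0)$ and $\varphi(0-)$ push the level strictly down. By (6), after a further time $O(\eta)$ the solution crosses level $-\eta/2$ transversally, within $\rho/2$ of $x^-$.

The whole trip takes less than some time $T_0$, uniformly over $W^+$.

Now consider perturbed paths from $W^+$ with $\delta\to0$. They remain in the plane. Any uniform limit solves the same equation off level $0$, and at level $0$ it heads to a convex combination of $\varphi(0)$ and $\varphi(0-)$. Since that level is crossed transversally, the limit is one of the solutions above. By compactness, for small $\delta$ every perturbed path from $W^+$ reaches $W^-$ within time $T_0$.

The trip from $W^-$ to $W^+$ is symmetric, after enlarging $T_0$ if necessary. Take $x_0\in W^+$ and $T=2T_0$. $\square$

### 5.7 Proof of the main theorems

Until absorption, $BR(\varepsilon)$ is $BR^*(\varepsilon)$ with the idle steps deleted. In expectation, $L$ steps of the former use at most $nL$ steps of the latter. Markov's inequality gives

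$$\mathbb P\big(\text{the first }L\text{ steps of }BR\text{ use more than }e^{cn}\text{ steps of }BR^*\big)\le nLe^{-cn}.\tag{7}$$

*Proof of Theorems 1 and 2.* Split the steps greedily into *phases*: a phase continues as long as all its announcements belong to one pair of consecutive thresholds. Phases begin at stopping times, and no splitting into intervals with this property has fewer parts.

Take $\delta$ and $N$ from Proposition 1, take $c$ from Lemma 1, and let $L=\lfloor e^{cn/3}\rfloor$. By these results and (7), for large $n$ and under either dynamic, the first $L$ steps meet more than $N+1$ phases with probability at most $1/L$.

Call a player *settled* if her action is her best reply to some announcement made so far in the current phase. All these announcements are within $2\varepsilon$ of the current level. So a settled player can gain at most $4\lambda\varepsilon+O(\lambda/n)\le5\lambda\varepsilon$ by deviating.

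A settled player remains settled during the phase. An unsettled player is unsatisfied, so at each step she is chosen, and becomes settled, with probability at least $1/n$. The expected number of steps of one phase outside $PNE_{5\lambda\varepsilon}$ is therefore at most

$$\sum_{t\ge0}\min\{1,ne^{-t/n}\}\le2n\ln n .$$

Thus, from any initial profile, the expected number of such steps among the first $L$ is at most $R=2(N+1)n\ln n+1$.

Starting from an invariant distribution gives $1-\mu(PNE_{5\lambda\varepsilon})\le R/L$. This proves Theorem 2.

The hitting time $\tau$ satisfies $E\min\{\tau,L\}\le R$, and so $\mathbb P(\tau\ge L)\le R/L\le1/2$. Restarting every $L$ steps gives $E\tau\le2R$. This proves Theorem 1. $\square$

*Proof of Theorem 3.* The position of the grid plays no role below, so we may assume that the inflection is at level $0$. Take the objects of Proposition 2, with $\delta<\eta/8$, and fix a small $\beta>0$.

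Form two groups of $\lfloor\beta n\rfloor$ players. Action 1 pays $\lambda(y-\eta/4)$ in the first group and $\lambda(y+\eta/4)$ in the second. In both groups action 2 pays $0$ and the other actions pay $-1$.

For each threshold $k\varepsilon$, assign actions to the remaining players so that their distribution is within $O(1/n)$ of $\varphi(k\varepsilon)$. At that threshold a player's assigned action pays $\lambda\varepsilon$ and her other actions pay $0$. Interpolate linearly between thresholds. The game is $\lambda$-Lipschitz, and $\|\phi_k-\varphi(k\varepsilon)\|=O(\beta+1/n)$.

Initially, split each group as evenly as possible between actions 1 and 2, and let the distribution of the remaining players approximate $x_0$. Run $BR^*(\varepsilon)$, and let $\bar x$ solve $\dot{\bar x}=\varphi(k(t)\varepsilon)-\bar x$ from $x_0$. It stays within $O(\beta+1/n)$ of the path $x$ of Section 5.1. By (2), outside an event of exponentially small probability,

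$$|k(t)\varepsilon-F(\bar x(t))|\le\varepsilon+O(\beta+\delta'+1/n)\le\delta$$

for exponentially many steps, provided $\varepsilon_0$, $\beta$ and $\delta'$ are small. So Proposition 2 applies to $\bar x$.

Since $F(\bar x)$ is Lipschitz in time, there is $\tau>0$ such that, in every interval of length $T$, the announcement spends time at least $\tau$ above $\eta/4$ and time at least $\tau$ below $-\eta/4$.

Equations (1) and (2) also hold for the contribution of a single group to the distribution. It follows that, with exponentially high probability, at every step of an exponentially long horizon each group has a fraction at least $\frac12e^{-T}\min\{\tau,\frac13\}$ of its members on each of actions 1 and 2.

At every step the level is at least $\eta/4$ away from the indifference point of one of the groups. The members of that group who use the worse of these two actions can gain at least $\lambda\eta/4-O(\lambda/n)$. No constant depends on $\varepsilon$ or $\lambda$. This proves the theorem for $BR^*(\varepsilon)$, and (7) transfers it to $BR(\varepsilon)$ with a smaller $c$. $\square$

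*Proof of Theorem 4.* Each of the three classes is closed under adding a linear function, so one direction is Theorem 1.

For the other, let $F$ belong to none of the classes. We work in the affine hull of $\Delta$, and write $H_x$ for the Hessian of $F$. We claim that the second derivative of $F$ takes both signs along some interior segment. Suppose it does not.

*Case 1: $H_x$ is indefinite at some interior point, and hence on an open ball.* Take $x$ in this ball and $d$ with $H_x(d,d)=0$ and $H_xd\ne0$. If $H_{x+td}(d,d)\ne0$ for some small $t$, a slight perturbation of $d$ gives $H_x(d,d)$ the opposite sign, contrary to our supposition. So $F$ is affine on the line $x+\mathbb Rd$, and the top-degree form $G$ of $F$ vanishes at $d$.

Such vectors $d$ are dense in the null cone of $H_x$. An indefinite quadratic form divides every polynomial that vanishes on its null cone: diagonalize the form and divide in one variable. So the form $H_x$ divides $G$.

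Up to scalars, $G$ has finitely many quadratic divisors. Hence $H_x=f(x)H_0$ on an open set, and therefore everywhere, for a polynomial $f$ and a fixed indefinite $H_0$. Symmetry of third derivatives gives $(\partial_df)H_0d'=(\partial_{d'}f)H_0d$ for all $d,d'$. Since $H_0$ has rank at least two, $f$ is constant. Thus $F$ is quadratic, a contradiction.

*Case 2: $H_x$ is semidefinite at every interior point.* Since $F$ is neither convex nor concave, its Hessian is nonzero and positive semidefinite on one open set, and nonzero and negative semidefinite on another. The polynomials $H_x(x'-x,x'-x)$ and $H_{x'}(x'-x,x'-x)$ are not identically zero. For generic $x$ in the first set and $x'$ in the second they therefore have opposite signs, a contradiction.

This proves the claim. Since $m\ge3$, the segment lies in a plane within the affine hull of $\Delta$. Choose coordinates $(s,r)$ with $r=0$ on the segment, and extend $r$ to a linear function on $\mathbb R^m$. For small $\kappa>0$, the equation $\kappa F+r=0$ defines an arc $r=\psi_\kappa(s)$, and $\psi_\kappa/\kappa\to-F(\cdot,0)$ in $C^2$ as $\kappa\to0$. So $F+r/\kappa$ has an inflection for small $\kappa$. By Theorem 3, it violates the conclusion of Theorem 1 whenever $\varepsilon\le\min\{\varepsilon_0,\alpha/5\}$. $\square$

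## 6 Remarks

**1. Weighted players.** The proof of Theorems 1 and 2 uses anonymity only through (1) and the $O(1/n)$ size of a step. Both remain valid if each player has her own finite set of actions, each action is labeled by a point of $\Delta$, and $p(a)$ is the average label. Every bounded subset of $\mathbb R^d$ lies in a simplex. The theorems therefore cover all aggregates $F\big(\frac1n\sum_ig^i(a^i)\big)$, where the $g^i$ are uniformly bounded and $\mathbb R^d$-valued, and $F\in C^2(\mathbb R^d)$ is convex, concave, or quadratic. The constants do not depend on the number of actions.

**2. Constants.** Proposition 1 is proved by compactness. The constants in Theorems 1 and 2 are uniform over games and initial profiles, but we obtain no explicit dependence on $F$ and $\varepsilon$. In the binary case, [2] gives explicit constants.

**3. Scope of the characterization.** Theorem 3 concerns a suitably chosen initial profile and makes no claim about invariant distributions. Theorem 4 concerns polynomials together with their linear modifications. A particular statistic may lie outside the three classes and still have no inflection. A regression slope, being a ratio of quadratics, is a natural case that our theorems do not decide.
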